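# Complete and Non-Redundant Frequent Query Discovery for Nested Biases of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nijssen and Kok proved that FARMER finds the same frequent queries as WARMR, without duplicates under θ-subsumption, if every predicate has one mode. Both algorithms may miss frequent queries. We extend FARMER so that it prints exactly one query from every frequent equivalence class within a given depth bound, for any bias. We fix bounds on the arity, the multiplicity of the modes and the depth, and charge one unit for counting a query. Depth is measured only outside the part of the bias that FARMER already handles. If the output positions of the modes of each predicate are nested, the algorithm runs in incremental polynomial time, although equivalence of its queries is NP-complete. For other biases the time is quasi-polynomial in the output. The theorem of Nijssen and Kok is the case of depth zero. We also show that the polynomial bound fails without nesting for algorithms that only count queries of the language, and fails without a bound on multiplicity unless P = NP.

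## 1. Introduction

Association rules were carried over to databases with several tables by Dehaspe and De Raedt (1997). Their WARMR algorithm replaces item sets by queries, which are built from a list of mode declarations called the *bias*. Different queries can have the same meaning. WARMR detects this by θ-subsumption, which is NP-complete.

Nijssen and Kok (2001) showed that this test can sometimes be left out. Their Corollary 13 says that the outputs of FARMER and WARMR correspond one to one if the bias is *restricted*, which means that every predicate has one mode. Two difficulties remain. A restricted bias cannot contain both $p(+,-)$ and $p(+,+)$, or both $p(+,-)$ and $p(+,\#)$. Moreover, even for a restricted bias, both algorithms miss queries that can only be built through a redundant intermediate query.

We address both difficulties. Call a bias *nested* if, for any two modes of one predicate, the output positions of one include those of the other. All biases with which Nijssen and Kok illustrate the failures of FARMER are nested. For nested biases of bounded arity, multiplicity and depth, we list *all* frequent queries, one per equivalence class, in incremental polynomial time. Counting a query in the database is treated as one operation. Our notion of depth is zero throughout the setting of the original theorem, even if the bias is recursive, so that theorem is contained in ours.

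The algorithm keeps redundant queries in its table. We prove that there are only polynomially many of them, in terms of the number of equivalence classes, and that they can be used to decide θ-subsumption.

Section 2 gives definitions and earlier results, and Section 3 the algorithm. Section 4 proves the main theorem. Section 5 gives lower bounds, and Section 6 lists what remains open.

## 2. Frequent Queries

### 2.1 Modes

A bias specifies typed predicates, key variables, finitely many admissible constants, and modes $mode(m,p(c_1,\dots,c_n))$. Each constraint $c_i$ is $+$ (an existing variable), $-$ (a new variable) or $\#$ (a constant). A mode is identified by its predicate and its constraint string. The *multiplicity* $m$ says how often it may be applied to the same inputs and constants. A mode without outputs has multiplicity 1. We write $\beta$ for the size of the bias.

We name variables after the way they were introduced.

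**Definition 1** *A* step *consists of a mode, a copy number between 1 and its multiplicity, constants for its $\#$ positions, and variables for its $+$ positions, all of the proper types. These variables are keys or outputs of previously defined steps, the* parents *of the step. Each $-$ position holds an output variable that belongs to this step and position only. A* query *is a finite set of steps that is closed under taking parents. Its* size *is its number of steps.*

Every step defines an atom, and every query obeying the bias arises in this way up to renaming. For a set $R$ of steps, ${\downarrow}R$ is the smallest query containing $R$.

A step without outputs may have the same atom as one of its parents. We call it a *repetition*. Apart from repetitions, different steps have different atoms. The mode, parents and children of an *atom* always refer to steps that are not repetitions. Thus an atom containing an output variable of an atom $B$ is either $B$ or a child of $B$.

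A *homomorphism* from $P$ to $Q$ is a substitution that fixes the keys and maps the atoms of $P$ to atoms of $Q$. If one exists, $P$ θ-subsumes $Q$, written $P\succeq Q$. We write $P\sim Q$ if also $Q\succeq P$. A query is *frequent* if it holds in the database for at least *minsup* key values. If $P\succeq Q$ and $Q$ is frequent, so is $P$. We assume that the empty query is frequent.

**Example 1** (Nijssen and Kok, 2001) The modes $mode(2,tr\_user(+,-))$ and $mode(1,user\_prop(+,\#))$ allow

$$key(X)\leftarrow tr\_user(X,Y),\,user\_prop(Y,1),\,tr\_user(X,Z),\,user\_prop(Z,2).$$

WARMR misses this query, because the second $tr\_user$ atom is redundant when it is added.

### 2.2 Efficiency and generality

An enumeration runs in *incremental polynomial time* if the time until its $(m+1)$th output, or until it stops after $m$ outputs, is polynomial in $m$ and the input size.

The closest result of this kind is due to Dries and Nijssen (2012), who list frequent rooted trees up to homomorphic equivalence in incremental polynomial time. Trees are also the patterns of Hoekx and Van den Bussche (2010), Kuželka and Železný (2011), and Schulz et al. (2018). Homomorphisms from trees can be found in polynomial time.

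For more general patterns, Nijssen and Kok (2003) use a form of Object Identity, which changes the meaning of queries. Goethals and Van den Bussche (2002) keep the usual meaning, without a polynomial bound in terms of the output. Ramon and Nijssen (2009) enumerate monotonic graph classes with polynomial delay, but up to isomorphism. We share their idea of using stored patterns to avoid a hard test.

Our setting includes the following example.

**Example 2** Take $mode(3,v(+,\#,-))$ and $mode(1,e(+,+))$, and a graph $G$ on $\{1,\dots,n\}$. Let $P$ consist of $v(X,i,Y_i)$ for all vertices and $e(Y_i,Y_j)$ for all edges with $i<j$. Let $Q$ consist of $v(X,i,Y_{ic})$ for $c=1,2,3$, and $e(Y_{ic},Y_{jc'})$ for the same edges and all $c\ne c'$. Always $Q\succeq P$, while $P\succeq Q$ exactly if $G$ is 3-colourable. So equivalence is NP-complete for this bias. Also, $P$ has no redundant atom and its treewidth is at least that of $G$.

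To our knowledge, no incremental polynomial bound was known for complete frequent query discovery under such biases, even with counting at unit cost. Our result does not contain that of Dries and Nijssen, whose trees have unbounded depth and branching.

## 3. θ-FARMER

### 3.1 Language

We first isolate the part of a bias on which FARMER is already correct.

**Definition 2** *The* rigid *predicates form the largest set with the following properties.*

1. *Each of them has one mode, of multiplicity 1.*
2. *Every mode that outputs an input type of one of them also belongs to one of them.*

*Steps of rigid predicates are* rigid *and have depth 0. Other steps are* flexible. *The* depth *of a flexible step is one more than the largest depth of its parents, or 1 if it has none. The language $\mathcal L_d$ consists of the queries whose steps have depth at most $d$.*

The largest set exists because both properties are preserved by unions. It is found by repeatedly deleting predicates that violate them. The parents of a rigid step are rigid.

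In Sections 3 and 4 we fix a bound $a\ge1$ on the arity, a bound $r$ on the multiplicities, and $d$. Hidden constants and degrees of polynomials depend on these three numbers only. The numbers of predicates, modes and constants are not bounded.

### 3.2 Search

Let $F_k$ be the set of frequent queries in $\mathcal L_d$ of size at most $k$. Let $T_k=|F_k|$, and let $N_k$ be the number of equivalence classes in $F_k$. The algorithm is given in Figure 1.

```
F_0 := {empty query}; print the empty query
for k := 1, 2, ... do
    C := all queries of L_d of size k that extend a query of F_(k-1)
    count the queries of C
    F_k := F_(k-1) together with the frequent queries of C
    if F_k = F_(k-1) then stop
    for all Q in F_k \ F_(k-1) do
        print Q unless it is equivalent to a printed query    (*)
```

Figure 1: The θ-FARMER algorithm. Line (*) uses Theorem 4.

Removing a childless step from a frequent query leaves a frequent query, so the algorithm does compute $F_k$. Steps are stored once, with pointers to their parents. A query of size $k$ has polynomially many one-step extensions in $k+\beta$. Unlike WARMR, the algorithm goes on refining queries that it does not print.

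## 4. θ-FARMER vs θ-subsumption

The analysis has three parts:

1. θ-subsumption within $F_k$ can be decided in time polynomial in $T_k+k+\beta$.
2. $T_k$ is polynomial in $N_k$ for a nested bias, and quasi-polynomial for any bias.
3. Together these bounds give the running time, and also allow us to recover the output of WARMR.

All parts use the following observation.

**Lemma 3** *If $f$ is a homomorphism from $P$ to $Q$, then every rigid step of $P$ is in $Q$, and $f$ fixes its outputs.*

**Proof** By induction, $f$ fixes the inputs of the step. The image of its atom therefore has the same predicate, inputs and constants. Only one step has these. ■

Predicates, constants, keys and outputs of rigid steps will be called *symbols*. Homomorphisms fix all symbols. They also map flexible atoms to flexible atoms, since flexibility depends only on the predicate.

### 4.1 Deciding θ-subsumption with the table

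**Theorem 4** *For any bias, given $F_k$ and $P,Q\in F_k$, one can decide whether $P\succeq Q$ in time polynomial in $T_k+k+\beta$, without further counting.*

To see the idea, suppose that $n$ steps of $P$ have the same $n$ possible images in $Q$. There are $n^n$ assignments, but fewer than $4^n$ of them are monotone. Any homomorphism becomes monotone if we permute the roles that the outputs of these steps play in the rest of $P$. The permuted query subsumes $Q$, so it is in the table. We therefore search the table for the permutation.

**Proof** Let $n$ be the largest number of flexible steps in a member of $F_k$. If $n>0$, this member has at least $n/d$ flexible steps of equal depth. None is an ancestor of another, so their subsets $R$ give different queries ${\downarrow}R\in F_k$. Hence

$$2^n\le T_k^{\,d}. \tag{1}$$

We first check that all rigid steps of $P$ are in $Q$, as Lemma 3 requires. A *$j$-map* is a substitution that fixes the symbols, is defined on the outputs of the steps of $P$ of depth at most $j$, and maps the atoms of these steps into $Q$. It is *good* if it extends to a homomorphism from $P$ to $Q$.

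Given a $(j-1)$-map $g$, we will compute a list of $T_k^{O(1)}$ $j$-maps extending $g$, one of which is good if $g$ is. Applying this recursively for $j=1,\dots,d$, starting from the identity, proves the theorem, since the $d$-maps are the homomorphisms.

*Sorted assignments.* The *request* of a step of $P$ of depth $j$ consists of its mode, its constants and the images of its inputs under $g$. A *candidate* for a request is an atom of $Q$ that has its predicate and agrees with it at all non-output positions. Choosing a candidate for each step of depth $j$ gives a $j$-map, because all output variables are distinct.

Fix linear orders on these steps and on the atoms of $Q$. Call an assignment of candidates *sorted* if it is non-decreasing on each group of steps with equal request. If a request $s$ has $n_s$ steps and $m_s$ candidates, there are at most $2^{n_s+m_s}$ non-decreasing choices for it. An atom is a candidate for at most one request per mode of its predicate, so $\sum_s m_s\le3^an$. There are thus at most $2^{(1+3^a)n}$ sorted assignments.

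*Shuffles.* A *shuffle* $\sigma$ is a permutation of the steps of depth $j$ that preserves requests. We extend it to $P$ as follows.

- It fixes the symbols and all steps of depth less than $j$.
- It sends the outputs of each step $A$ to the corresponding outputs of $\sigma(A)$.
- It sends a step of depth greater than $j$ to the step with the same mode, constants and copy number, and with inputs renamed by $\sigma$.

By induction, $\sigma$ is injective on steps and variables and preserves depth. Its image $P^\sigma$ is a query of $\mathcal L_d$ of the same size as $P$.

Let $h$ be a substitution on the variables of $P^\sigma$ that extends $g$. For every step $A$ of $P$, applying $h\circ\sigma$ to the atom of $A$ gives the same result as applying $h$ to the atom of $\sigma(A)$. At depth $j$ this holds because the requests are equal. At other depths it holds by definition. Consequently,

$$h \text{ maps } P^\sigma \text{ into } Q \iff h\circ\sigma \text{ maps } P \text{ into } Q. \tag{2}$$

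*Recognising shuffles.* Let $P'\in F_k$ have the same steps of depth at most $j$ as $P$. Represent each of the two queries by a labelled digraph on its steps of depth at least $j$. Label a step of depth $j$ by its request. Label a deeper step by its mode, constants and copy number, and by those inputs, with their positions, that are symbols or come from depth less than $j$. Draw an arc labelled $(i,i')$ from $A$ to $A'$ if output $i$ of $A$ is input $i'$ of $A'$.

A step is determined by its mode, constants, copy number and inputs. By induction on depth, the isomorphisms of the two digraphs are therefore exactly the shuffles with $P^\sigma=P'$. Graph isomorphism can be decided in quasi-polynomial time (Babai, 2016). By the standard polynomial reductions, the same holds for finding an isomorphism of labelled digraphs. Our digraphs have at most $n$ vertices, so this takes time $2^{O(n)}$.

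*The list.* For every $P'\in F_k$ find one shuffle $\sigma$ with $P^\sigma=P'$, if there is one. For every sorted assignment $\alpha$, put the $j$-map given by $A\mapsto\alpha(\sigma(A))$ on the list. By (1), both the length of the list and the time are as required.

Suppose that a homomorphism $f$ extends $g$. Choose a shuffle $\kappa$ such that $A\mapsto f(\kappa^{-1}(A))$ is a sorted assignment $\alpha$. By (2), $h=f\circ\kappa^{-1}$ maps $P^\kappa$ into $Q$, and it induces $\alpha$ at depth $j$. So $P^\kappa$ is frequent and belongs to $F_k$. We therefore find some $\sigma$ with $P^\sigma=P^\kappa$. By (2) again, $h\circ\sigma$ is a homomorphism from $P$ to $Q$. Its restriction to depth at most $j$ is on the list. ■

### 4.2 The number of redundant queries

If $d=0$, then $T_k=N_k$ by Lemma 3. In this section we assume $d\ge1$.

The *cone* $K(A)$ of a flexible step $A$ consists of $A$ and its flexible ancestors. It has at most $da^d$ steps, and its atoms contain at most $M=(a+1)da^d$ different symbols.

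For each $A$, number the steps of its cone, with $A$ last, and number its different symbols $1,2,\dots$. The *pattern* of $A$ records, for every step of the cone:

- its constraint string, its copy number and the number of its predicate;
- for each non-output argument, either its number as a symbol, or the step and position at which it is an output.

The number of patterns is at most a constant $\Pi=\Pi(a,r,d)$. A step is determined by its pattern and its list of symbols.

A cone may contain redundant atoms. The next lemma shows that, in a nested bias, what remains after removing them still has a single top. An *endomorphism* of a cone is a substitution that fixes the symbols and maps its set of atoms into itself. A *retract* is the image of an endomorphism that is the identity on that image.

**Lemma 5** *Let the bias be nested, and let $C$ be a retract of $K(A)$. There is one atom of $C$ that can be reached from every atom of $C$ by passing from parent to child within $C$.*

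**Proof** If $A$ is a repetition, its cone has the same atoms as the cone of the step it repeats. So assume that it is not. Let $\rho$ be the retraction onto $C$. As the parent relation is acyclic, it suffices to show that every $B\in C$ without a child in $C$ equals $\rho(A)$.

Take a chain $B=S_0,S_1,\dots,S_l=A$ in the cone, each member a parent of the next. Write $out(S)$ for the set of output positions of $S$. We show by induction that

$$\rho(S_i)=B\quad\text{and}\quad out(S_i)\subseteq out(B).$$

This holds for $i=0$. Some input $u$ of $S_{i+1}$ is an output of $S_i$, so by induction $\rho(u)$ is an output variable of $B$. The atom $\rho(S_{i+1})\in C$ contains this variable. It is not a child of $B$, so it is $B$.

In $B$, the variable $\rho(u)$ occurs only at its output position. Hence an input position of $S_{i+1}$ is in $out(B)$, and $out(B)\not\subseteq out(S_{i+1})$. The two atoms have the same predicate, so nesting gives $out(S_{i+1})\subseteq out(B)$. ■

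We now use colour coding, an idea of Alon et al. (1995). For a pattern $\tau$ and a colouring $\chi$ of the symbols by $1,\dots,M$, let $U(\tau,\chi)$ be the set of steps with pattern $\tau$ whose $i$th symbol has colour $i$ for every $i$.

**Lemma 6** *Let the bias be nested, let $A\in U(\tau,\chi)$, and let $R\subseteq U(\tau,\chi)$ be finite. If ${\downarrow}\{A\}\succeq{\downarrow}R$, then $A\in R$.*

**Proof** The flexible steps of ${\downarrow}R$ are those of $K(R)=\bigcup_{A'\in R}K(A')$. For each $A'\in R$, the common pattern gives a bijection from the steps, variables and symbols of $K(A')$ to those of $K(A)$. It preserves constraint strings, copy numbers, parents and repetitions.

These bijections agree where the cones overlap. For symbols this holds because the image is determined by the colour. For steps and their outputs it follows by induction on depth. The bijections thus combine into one map $\pi$ from $K(R)$ to $K(A)$. It fixes those symbols of $K(A)$ that occur in $K(R)$.

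Let $f$ be the given homomorphism. It maps the atoms of $K(A)$ into $K(R)$ and fixes symbols. So $e=\pi\circ f$ is an endomorphism of $K(A)$.

Choose an endomorphism $\rho$ of $K(A)$ whose image $C$ has as few atoms as possible. All symbols of $K(A)$ occur in $C$. We use a standard property of such cores (Hell and Nešetřil, 1992). By minimality, $\rho\circ e$ maps $C$ onto $C$, so it restricts to an automorphism $\gamma$ of $C$. Hence $e$ is injective on the terms of $C$, and $e\circ\gamma^{-1}\circ\rho$ is a retraction onto $e(C)$.

Suppose that $B_1,B_2\in C$ and that $e(B_1)$ is a parent of $e(B_2)$. Say that output position $i$ of the former and position $i'$ of the latter hold the same variable. By injectivity, $B_1$ and $B_2$ hold equal terms at these positions. So do the distinct atoms $f(B_1)$ and $f(B_2)$. Since $\pi$ preserves constraint strings, $i$ is an output position of $f(B_1)$. Thus $f(B_1)$ is a parent of $f(B_2)$.

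Lemma 5, applied to $e(C)$, now shows that $f(C)$ lies in the cone of a single atom, and hence in $K(A')$ for a single $A'\in R$. Every symbol of $K(A)$ therefore occurs in $K(A')$. Both cones have exactly one symbol of each colour used by $\tau$, so their lists of symbols are equal. It follows that $A=A'$. ■

To count, we use Shearer's inequality (Chung et al., 1986) in the following form. Let $Z$ be a random subset of a finite set $V$. Let $U$ be drawn uniformly from a finite list of subsets of $V$, such that each element lies in $U$ with probability at least $p$. Then $p\,H(Z)\le \mathbb E_U\,H(Z\cap U)$, where the entropy on the right is taken for fixed $U$. Logarithms are to base 2.

**Theorem 7** *For a nested bias, $T_k\le N_k^{\,1+\Pi M^M}$ for every database, threshold and $k$.*

**Proof** The rigid part of a member of $F_k$ is itself in $F_k$, and different rigid parts are inequivalent by Lemma 3. So there are at most $N_k$ rigid parts.

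Let $V$ be the set of flexible steps occurring in $F_k$. Let $Z$ be uniformly distributed over the different flexible parts of the members of $F_k$. Choose $\tau$ uniformly, colour the finitely many relevant symbols uniformly and independently, and put $U=U(\tau,\chi)\cap V$. Each step of $V$ lies in $U$ with probability at least $1/(\Pi M^M)$.

Fix $U$. Every value $R$ of $Z\cap U$ gives a query ${\downarrow}R\in F_k$. If two values satisfy ${\downarrow}R\succeq{\downarrow}R'$, then $R\subseteq R'$ by Lemma 6. Different values therefore give inequivalent queries, and $H(Z\cap U)\le\log N_k$.

Shearer's inequality yields $H(Z)\le\Pi M^M\log N_k$. Since $Z$ is uniform, there are at most $N_k^{\Pi M^M}$ flexible parts. ■

**Theorem 8** *For any bias, $T_k\le N_k\cdot2^{\Pi(M\log N_k)^M}$.*

**Proof** Equivalent queries have the same rigid part, and the same set of symbols in their flexible atoms. Suppose this set has $\lambda$ elements for $Q\in F_k$. Take a minimal family of cones of $Q$ that covers it. The family has at least $\lambda/M$ members, each with a symbol that occurs in no other member. Its subfamilies generate pairwise inequivalent members of $F_k$, so $\lambda\le M\log N_k$.

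At most $\Pi\lambda^M$ flexible steps have a cone that uses only these symbols. Hence the class of $Q$ has at most $2^{\Pi\lambda^M}$ members. ■

### 4.3 θ-FARMER finds every class once

**Theorem 9 (Main theorem)** *Fix $a$, $r$ and $d$. Let the bias have arity at most $a$ and multiplicities at most $r$, and charge one unit for counting a query. For every database and threshold:*

1. *θ-FARMER prints exactly one query from each equivalence class of frequent queries in $\mathcal L_d$. Each is a smallest member of its class in $\mathcal L_d$, and they appear in order of size.*
2. *If the bias is nested, it runs in incremental polynomial time.*
3. *For any bias, the time until the $(m+1)$th output, or until it stops after $m$ outputs, is at most $\beta^{O(1)}2^{(\log(m+2))^{O(1)}}$.*

**Proof** The first claim follows from Figure 1 and the correctness of the test in Theorem 4.

Consider a moment at which $m$ queries have been printed and $k$ is the last completed level. Then $N_k\le m$. Also $k<T_k$, since every completed level is non-empty. The number of candidates at the next level, and hence $T_{k+1}$, is polynomial in $T_k+\beta$. By Theorem 4, so is all work up to the end of that level. Theorems 7 and 8 give the other two claims. ■

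The depth bound is often no restriction. Draw an arc from each input type to each output type of every flexible mode. If this graph is acyclic and its longest path has $l$ arcs, every step has depth at most $l+2$. For every fixed nested bias of this kind, Theorem 9 thus covers the whole language. This includes Examples 1 and 2.

**Corollary 10** *Under the assumptions of Theorem 9, the output of WARMR on $\mathcal L_d$ up to size $k$ can be computed from $F_k$ without further counting. The time is polynomial in $T_k+k+\beta$, and hence in $N_k+k+\beta$ if the bias is nested.*

**Proof** WARMR discards a refinement if it is subsumed by an infrequent query, if it is equivalent to an earlier frequent query or candidate, or if its count is too low. A frequent refinement can only be discarded for being equivalent to another frequent query. So we go through the refinements in WARMR's order, look up their frequency in $F_k$, and decide equivalence by Theorem 4. ■

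For a restricted bias, neither the basic FARMER algorithm nor WARMR keeps a second application of a mode to the same inputs and constants (Nijssen and Kok, 2001, proof of Theorem 10). They thus work with multiplicity 1, where all predicates are rigid and $\mathcal L_0$ is the whole language. By Lemma 3, different queries are then inequivalent, so WARMR keeps one copy of each member of $F_k$, which is FARMER's table. This is their Corollary 13.

## 5. Limits to removing restrictions

### 5.1 Modes that are not nested

**Theorem 11** *There are six fixed modes of multiplicity 1, with only one pair that is not nested, for which the following holds. For every odd $n\ge3$ there is an instance with $n+2$ admissible constants and at most $2^{3n+2}$ frequent classes in $\mathcal L_5$. On this instance, every correct deterministic algorithm that accesses the database only by counting queries of $\mathcal L_5$ makes at least $(n-1)!/2$ counts.*

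**Proof** The predicates, with their types, are $g(lab,bit,t)$, $e(bit,bit,s)$ and $h(t,t,s,s,y,lab)$. The admissible constants are $n$ labels and the bits $0,1$. The key has a single value and is not used, and *minsup* is 1. The modes are

$$\begin{array}{lll}
\mu_1=g(\#,\#,-), & \mu_2=e(\#,\#,-), & \mu_3=h(+,+,+,+,-,\#),\\
\mu_4=h(+,+,+,+,+,-), & \mu_5=g(+,-,-), & \mu_6=e(+,+,-).
\end{array}$$

By the types, steps of depth 1 use $\mu_1$ or $\mu_2$, and steps of depth 2, 3, 4 use $\mu_3,\mu_4,\mu_5$ respectively. A step of depth 5 uses $\mu_6$, or is an $h$-step with an input of type $t$ from depth 4. The *label* of a step of depth 3 or 4 is the constant of its unique ancestor of depth 2.

For all labels $\ell$ and bits $b$, let the database $D$ contain

$$g(\ell,b,t_{\ell b}),\qquad e(b,1-b,s_b),\qquad h(t_{\ell0},t_{\ell1},s_0,s_1,y_\ell,\ell).$$

Suppose $f$ maps a query $Q$ into $D$, and let $Q_2$ be its part of depth at most 2. On $Q_2$ the map $f$ is forced and injective, and $f(Q_2)$ determines $Q_2$. If $Q_2$ has a $\mu_3$-step with constant $\ell$, then $f(Q_2)$ contains the three facts mentioning $\ell$ and both $e$-facts. Every step with label $\ell$ is mapped to one of these five facts, and so is every child of such a step. Hence $f(Q)=f(Q_2)$ and $Q\sim Q_2$. As $D$ has $3n+2$ facts, there are at most $2^{3n+2}$ frequent classes.

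For a Hamiltonian cycle $H$ on the labels, obtain $D_H$ by adding

$$h(t_{\ell0},t_{\ell1},s_0,s_1,y_\ell,\ell^*),\qquad g(\ell^*,u_\ell,t^*),\qquad e(u_\ell,u_{\ell'},s^*)$$

for all $\ell$ and all neighbours $\ell'$ of $\ell$ in $H$. The new elements are not admissible constants.

The variables of type *bit* in a query form a labelled graph, with the $\mu_6$-steps as edges. A homomorphism into $D_H$ either maps a component of this graph into $\{0,1\}$, or maps each of its vertices with label $\ell$ to $u_\ell$.

If all components of the second kind are bipartite, the query also holds in $D$. Indeed, we can replace each $\ell^*$ by $\ell$, 2-colour these components, and adjust the variables mapped to $t^*$ and $s^*$. Those variables are not inputs, since $t^*$ and $s^*$ occur in no $h$-fact.

So a query that holds in $D_H$ but not in $D$ has a non-bipartite component. The label pairs on the edges of any such component are exactly the edges of $H$, since proper subgraphs of $H$ are bipartite. Each query thus distinguishes at most one $D_H$ from $D$.

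Each $D_H$ does have an additional frequent query: take one vertex for each label and join them along $H$. A correct algorithm must therefore distinguish $D$ from all $(n-1)!/2$ databases $D_H$. ■

### 5.2 Unbounded multiplicity or depth

Take types $0,1,2,3$, where 0 is the type of the key $X$. Take predicates $s(0,1)$, $p(1,2)$, $q(2,3)$, $t(3)$, and $v_i(0,i)$ for $i=1,2,3$. We consider two biases.

- $\mathcal B_1$ has the modes $v_i(+,-)$ with unlimited multiplicity, and $s(+,+)$, $p(+,+)$, $q(+,+)$, $t(+)$. It is restricted, and its steps have depth at most 2.
- $\mathcal B_2$ has the modes $s(+,-)$, $p(+,-)$, $p(-,+)$, $q(+,-)$, $q(-,+)$, $t(+)$, all of multiplicity 1. We impose no depth bound.

**Theorem 12** *Unless P = NP, for neither bias can the classes of frequent queries of size at most $k$ be listed in time polynomial in their number, $k$ and the size of the database. This holds even if counting has unit cost.*

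**Proof** It is NP-complete to decide whether given words over a binary alphabet have a common supersequence of length at most $L$ (Räihä and Ukkonen, 1981; Middendorf, 1994). We may assume that $L$ is at most their total length.

For a word $w$ over $\{p,q\}$, let $P(w)$ be the following path. It starts with $s(X,Y),p(Y,Z_0)$ and ends with $q(Z_{|w|},W),t(W)$. The $i$th letter contributes $p(V_i,Z_{i-1}),p(V_i,Z_i)$ if it is $p$, and $q(Z_{i-1},V_i),q(Z_i,V_i)$ otherwise. In $\mathcal B_2$ this query has size $2|w|+4$. In $\mathcal B_1$, with its $v_i$-atoms, it has size $4|w|+7$. Put $k=2L+4$ or $k=4L+7$ accordingly.

For each given word $u$, the database contains a separate ground copy of $P(u)$. In it, every $Z_i$ receives an additional private $p$-neighbour and $q$-neighbour. The $v_i$-facts join the key of the copy to all its elements of type $i$. The threshold is the number of words.

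A homomorphism from $P(w)$ to this copy is a walk from $Z_0$ to $Z_{|u|}$ in which each letter of $w$ either stays in place or crosses a link with that letter. It exists exactly if $u$ is a subsequence of $w$.

Call a query *linked* if a path of $s$-, $p$- and $q$-atoms joins $X$ to a variable with a $t$-atom. This property is preserved by equivalence, and a shortest such path has the form $P(w)$. So a frequent linked query of size at most $k$ exists exactly if the required supersequence does.

We claim that the unlinked queries of size at most $k$ fall into $O(k^2)$ classes. The argument is the familiar folding of oriented paths of small height. The $v_i$-atoms can be ignored, since in $\mathcal B_1$ every non-key variable has one. Each connected component then uses at most three consecutive predicates of $s,p,q,t$. If it uses at most two, it folds onto a single variable, a single atom, or two adjacent atoms.

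Suppose it uses three. In the bipartite graph of the middle predicate, take a shortest path $x_0,\dots,x_l$ from the set of variables touching the first predicate to the set touching the third. Map a variable at distance $i\le l$ from the first set to $x_i$. Map the remaining variables of these two types to $x_{l-1}$ or $x_l$, according to type. This extends to a retraction onto the path with one atom at each end. Longer paths of the same kind fold onto shorter ones. The class of the query is thus determined by two lengths and a bounded number of bits, which proves the claim.

Now run the supposed algorithm for the time it is allowed on $O(k^2)$ classes. The supersequence exists exactly if the algorithm fails to stop or prints a linked query.

Finally, all counts on this database take polynomial time. Order the elements of each type in a copy along the path, placing private neighbours at their $Z_i$. Every relation is then closed under coordinatewise maximum, and constraint problems over such relations are solvable in polynomial time (Jeavons and Cooper, 1995). ■

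## 6. Conclusions and further work

We extended the theorem of Nijssen and Kok from one mode per predicate to nested modes, and from agreement with WARMR to completeness. For fixed arity, multiplicity and depth, and with counting at unit cost, all frequent classes are found in incremental polynomial time.

The result has limits. The exponent in Theorem 7 is very large, and we have not implemented the algorithm. Our bounds are in terms of all frequent classes, which may be many more than WARMR finds. As in FARMER, counting a single query may itself be expensive.

The following questions remain open:

- Is the depth bound needed for nested biases of bounded multiplicity? Theorem 12 does not settle this, because $\mathcal B_2$ is not nested.
- Can incremental polynomial time be improved to polynomial delay?
- For arbitrary modes of bounded arity, multiplicity and depth, where does the optimal number of counts lie between the bounds of Theorems 8 and 11?
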